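# Detection of evolutionary shifts on birth–death trees when the Gaussian trait process is unknown

Claude

*Autonomous unpublished manuscript*

## Summary

1. Whether a clade appears to have shifted depends on the covariance assumed for its traits. Khabbazian *et al.* (2016) called for a theory of shift selection under Ornstein–Uhlenbeck (OU) models with arbitrary selection and drift matrices.

2. We give such a theory without a parametric covariance model. We assume a known ultrametric tree, $m$ traits, at most $K$ shifts in the mean, and Gaussian evolution that is common to all lineages but may vary arbitrarily through time. Our method sets some branches aside. With high probability, on every tree, it estimates the variances of all contrasts that avoid these branches to within a factor $1\pm\varepsilon$.

3. On constant-rate birth–death trees, under a regularity condition met by every non-explosive multivariate OU model, the number of branches set aside is bounded independently of the number $n$ of species, with high probability. At fixed accuracy and regularity, this number is of order $m+K$ up to logarithms, which is optimal. On some other trees, order $n^{2/3}$ is necessary.

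4. With these branches set aside, all likelihood ratios against the true configuration are uniformly close to those computed from the true covariance. We also obtain a lower confidence bound for the number of shifts. The results are theoretical, and their constants are large.

**Key-words:** adaptation, correlated traits, measurement error, model selection, Ornstein–Uhlenbeck process, phylogenetic comparative method

## Introduction

Since Hansen (1997), adaptation has commonly been studied through changes in the optimum of an OU process along a phylogeny. Khabbazian *et al.* (2016) made the search for such shifts fast, using a lasso and a phylogenetic information criterion. Their multivariate model treats the traits as independent given the shifts. They found that correlated drift or selection increased the number of false shifts for every method they tried, and they left model selection under general selection and drift matrices open. They also drew attention to measurement error and to continually fluctuating optima.

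These difficulties have a common source. A shift is a difference too large to be explained by the background process, and that process is unknown. Bastide, Mariadassou & Robin (2017) proved an oracle inequality for one trait with known selection strength. Bastide *et al.* (2018) allowed correlated drift with a scalar selection matrix, and Mitov, Bartoszek & Stadler (2019) searched among general multivariate models with an information criterion. Simulations continue to show sensitivity to misspecification, including measurement error (Zhang, Kenney & Ho 2024). We know of no error guarantee for shift selection with unknown general selection and drift matrices.

We show here that the covariance needed for this task can be learned from the same data, one observation per species, with the shifts still present. Accuracy is relative and holds for all retained contrasts at once. This matters because, under strong selection, a difference between two large clade means has far less variance than a single species. Estimating each covariance entry well is then insufficient.

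The closest earlier work is by Ho & Ané (2013) and Ané, Ho & Roch (2017). They estimated the two covariance parameters of a univariate OU process without shifts, using independent contrasts in bands of node ages. We use that device for young nodes, and we also use the representation of variances by flows found in the latter paper. For old nodes we introduce comparisons among four clades. Our test is a sign version of the variance comparison of Pitman (1939) and Morgan (1939), imposed in all directions as in the matrix depth of Chen, Gao & Ren (2018). Adaptation to unknown variances and sample splitting are classical for independent data (Schick 1986; Robinson 1987).

The next two sections state the results. All proofs are in Appendices S1–S7.

## Shift detection with an unknown process

### GAUSSIAN MODELS ON AN ULTRAMETRIC TREE

The tree is rooted, binary and ultrametric, with $n\ge3$ tips and distinct node ages. Ages are measured back from the present. We identify a branch $b$ with the set of tips below it. The symbol $\preceq$ denotes the positive semidefinite order, and $c,C$ are positive absolute constants that may change between lines.

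The traits $Y_i\in\mathbb R^m$ of species $i$ are

$$Y_i=\beta_0+\sum_{b\ni i}(\beta_b+\xi_b).\qquad\text{eqn 1}$$

The true shift configuration is $S^*=\{b:\beta_b\ne0\}$, of size $k$. Shift magnitudes are unrestricted. The $\xi_b$ are independent centred Gaussian vectors. An internal branch from age $t$ down to age $t'$ has covariance $V(t)-V(t')$, and a terminal branch starting at age $t$ has covariance $V(t)$.

We call $V$ the *tempo*. It is any right-continuous, nondecreasing function with values in the positive semidefinite $m\times m$ matrices that is positive definite at the youngest node. The value $V(0)$ is measurement error, common to all species. A tempo is *$\kappa$-regular* if it is continuously differentiable and

$$V'(t)\preceq\frac{\kappa}{a}\{V(t)-V(t-a)\}\quad\text{for }0<a\le t.\qquad\text{eqn 2}$$

For one trait, the reduction of an OU process to (1) is well known (Ho & Ané 2014). In general we have the following.

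**Lemma 1.** *Let $dX=A(\theta-X)\,dt+\Sigma^{1/2}dB$ in $\mathbb R^d$, where the eigenvalues of $A$ have nonnegative real parts and $\theta$ changes on $k$ branches. Suppose that we observe a linear image $PX$ at each tip, plus independent $N(0,E)$ errors. Then (1) holds with at most $k$ shifts and*

$$V(t)=E+\int_0^tPe^{-As}\Sigma e^{-A's}P'\,ds.$$

*This function satisfies (2) with $\kappa=d^24^d$, whatever the parameter values. If $A\Sigma+\Sigma A'\succeq0$, it satisfies (2) with $\kappa=1$.*

Unobserved coordinates can represent unmeasured traits, or a randomly moving optimum as in Hansen, Pienaar & Orzack (2008).

### CONTRASTS AND CERTIFICATES

A *contrast* is an array $w=(w_i)$ of vectors in $\mathbb R^m$ with $\sum_iw_i=0$. Its *flow* through $b$ is $w(b)=\sum_{i\in b}w_i$. The statistic $\langle w,Y\rangle=\sum_bw(b)'(\beta_b+\xi_b)$ does not involve the root value, and has variance

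$$v(w)=\int\sum_{b\text{ alive at }t}w(b)'\,dV(t)\,w(b).\qquad\text{eqn 3}$$

A branch from age $t_1$ down to age $t_0$ is alive on $(t_0,t_1]$. Terminal branches are also alive at $0$, where $dV$ has mass $V(0)$.

For a set $F$ of branches, let $\mathcal H(F)$ be the space of contrasts with no flow through $F$. Restricting attention to $\mathcal H(F)$ amounts to allowing a free shift on each branch of $F$. We say that these branches are *cut*.

A *certificate* is a procedure, possibly randomized, that returns a set $F$ and a quadratic form $\hat v$ on $\mathcal H(F)$. It is *$(K,\varepsilon,p)$-valid* on a tree if, for every tempo and every mean with at most $K$ shifts,

$$|\hat v(w)-v(w)|\le\varepsilon v(w)\quad\text{for all }w\in\mathcal H(F)\qquad\text{eqn 4}$$

with probability at least $1-p$. Cutting everything is valid, so the aim is to make $F$ small.

A certificate is *cross-fitted* if it has the following form. Before the traits are seen, a set $F_0\subseteq F$ is cut and the resulting components are divided into two folds. The form $\hat v$ is a sum over the folds. Within each fold, the further cuts and the form are independent of that fold's contrasts, given the initial choices.

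### LEARNING THE COVARIANCE ON A BIRTH–DEATH TREE

By a *birth–death tree* we mean the reconstructed tree of a constant-rate birth–death process with independent sampling of extant species, conditioned on its stem age and on having $n$ tips. The rates, sampling probability and stem age are arbitrary.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge1$, $0<\varepsilon\le1/16$ and $D\ge3$ satisfy*

$$\frac{D}{(\log D)^{24}}\ge C_0\,\frac{\kappa^3(m+K)}{\varepsilon^5}.\qquad\text{eqn 5}$$

*There is a cross-fitted certificate, using only these constants, the traits, the topology and the order of the node ages, such that:*

*(a) It is $(K,\varepsilon,1/D)$-valid on every tree.*

*(b) On a birth–death tree, with any $\kappa$-regular tempo and at most $K$ shifts, it cuts at most $24D$ branches with probability at least $1-2/D$. The shifts may be chosen after seeing the tree.*

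*For fixed $m$, it uses a number of algebraic operations polynomial in $n$.*

Condition (5) does not involve $n$. Part (a) requires neither regularity nor a model for the tree. If those assumptions fail, the method may cut many branches, but it remains valid.

The method has four steps.

1. Cut below the $O(D)$ oldest and youngest nodes, and divide the remaining ages into short blocks.
2. Split the tree into two folds. For each block, find many disjoint small subtrees in each fold whose top nodes are just older, or just younger, than the block.
3. Look for a matrix that passes a sign test on both collections, in every trait direction. Since $V$ is monotone, such a matrix is accurate throughout the block.
4. Assemble branch covariances in each fold from the matrices found in the other fold.

### MODEL SELECTION FOR THE NUMBER OF SHIFTS

For a configuration $S$, define

$$R(S)=\max_{0\ne w\in\mathcal H(F\cup S)}\frac{\langle w,Y\rangle^2}{v(w)},$$

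with $R(S)=0$ if there is no such $w$. This is the generalized least squares residual sum of squares with shifts on $F\cup S$. Thus $\Delta(S)=R(S)-R(S^*)$ is twice the log likelihood ratio of $S^*$ against $S$, for an analyst who knows the covariance and makes the same cuts. Let $\hat R$ and $\hat\Delta$ be the same quantities computed from $\hat v$. Let $\nu(S)$ be $R(S)$ evaluated at $\mathbb EY$, which measures the signal that $S$ leaves unexplained.

Put $\lambda=16m+144\log n$ and

$$\mathcal C=\{S:\ \hat R(S)-\hat R(S\cup S')\le\lambda|S'|\text{ for every }S'\}.$$

**Theorem 2.** *Take any tree and any cross-fitted $(K,\varepsilon,p)$-valid certificate with $\varepsilon\le1/16$. If $k\le K$, the following hold together with probability at least $1-p-1/n$.*

*(a) For every configuration $S$,*

$$|\hat\Delta(S)-\Delta(S)|\le8\varepsilon|\Delta(S)|+9\varepsilon\lambda\,|S\,\triangle\,S^*|.\qquad\text{eqn 6}$$

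*(b) $S^*\in\mathcal C$, and every $S\in\mathcal C$ with $|S|\le k$ has $\nu(S)\le11\lambda|S^*\setminus S|$.*

Following the approach of Frick, Munk & Sieling (2014) to change points, let $\hat k$ be the smallest size of a member of $\mathcal C$, capped at $K$. Then $\hat k\le k$ with probability at least $1-p-1/n$, even if $k>K$. When $k\le K$, we have $\hat k=k$ with the same probability if every smaller configuration has $\nu(S)>11\lambda|S^*\setminus S|$.

Part (a) applies to other penalties too. In the setting of Theorem 1(b), fix $m,K,\kappa$, and take $\varepsilon=(\log n)^{-2}$ and $D=(\log n)^{11}$ for large $n$. Consider configurations of at most $K$ shifts and any penalty that is uniformly $O(\log n)$. By (6) and the lower bound on $\Delta$ in (12), the minimizers of the estimated and the known-covariance criteria both have $|\Delta|=O(\log n)$. So, with probability tending to one, the selected configuration is within $O(1/\log n)$ of the minimum of the known-covariance criterion.

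### INFORMATION LOST BY CUTTING

Define the information matrix for a single shift on $b$ by

$$\beta'I_b^F\beta=\max_{0\ne w\in\mathcal H(F)}\frac{(w(b)'\beta)^2}{v(w)},$$

and write $I_b=I_b^\varnothing$ for the intact tree. This quadratic form is the noncentrality of the likelihood ratio test for that shift.

**Theorem 3.** *A birth–death tree has the following property with probability at least $1-1/n$. For every tempo, every $F$ and every $\varepsilon>0$, we have $I_b^F\succeq(1-\varepsilon)I_b$ for all but $Cm|F|(\log n)^4/\varepsilon$ branches.*

For the certificate of Theorem 1(b), with its constants fixed, only $O(\log^4n)$ branches lose more than a fraction $\varepsilon$ of their information.

## Limits on what can be learned

### NUMBERS OF TRAITS AND SHIFTS

At fixed $\kappa$ and $\varepsilon$, the dependence on $m+K$ in (5) is optimal up to logarithms.

**Theorem 4.** *Let a certificate be $(K,1/16,1/8)$-valid on a tree.*

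*(a) If $K<n$, then for every tempo there is a mean with at most $K$ shifts under which $|F|\ge\lfloor K/3\rfloor$ with probability at least $3/4$.*

*(b) Suppose that each of the $\lfloor m/2\rfloor$ youngest nodes has exactly two tips below it. Under $V(t)=tI$ with no shift, $|F|\ge\lfloor m/2\rfloor$ with probability at least $1/2$.*

The hypothesis of (b) holds on birth–death trees with probability tending to one when $m=o(\sqrt n)$.

### ARBITRARY TREES

On a general tree, boundedly many cuts may be insufficient. A vanishing fraction of the branches still suffices, for fixed $m$ and $\varepsilon$, provided that there are few shifts and the tempo does not span an extreme range. Let $\Lambda$ be the increase of $\log\det V$ from the youngest node to the root.

**Theorem 5.** *(a) Let $K\le n^{1/4}$ and $0<\varepsilon\le1/16$. Every tree has a cross-fitted $(K,\varepsilon,1/n)$-valid certificate such that, for every tempo and at most $K$ shifts, with probability at least $1-1/n$,*

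$$|F|\le C(1+\Lambda)\,m\,\varepsilon^{-3}n^{3/4}\log n.$$

*(b) For $m=1$ and $n=2M^3$, with $M\ge2$ an integer, there is a tree on which every $(0,1/16,1/8)$-valid certificate has $\mathbb E|F|\ge(n/2)^{2/3}/4$ under Brownian motion.*

## Discussion

The results rest on contemporaneous lineages sharing one tempo. A burst of evolution affects all lineages alive at the time, whereas $K$ shifts can affect at most $K$ disjoint subtrees. A birth–death tree supplies enough comparable subtrees at almost every depth to tell the two apart. Selection and drift matrices never have to be estimated, and need not even be identifiable.

The constants and the logarithmic power in (5) are far too large for present data sets, and we have not implemented the method. The oldest branches are cut, so no conclusion is drawn about shifts on them. The polynomial running time concerns the covariance only, and does not cover the search over configurations or the computation of $\mathcal C$. Clade-specific rates, non-Gaussian noise and errors in the ranked tree lie outside model (1). Finally, the worst-case exponent in Theorem 5 remains open between $2/3$ and $3/4$.

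## Supporting Information

The standard concentration inequalities used below can be found in Boucheron, Lugosi & Massart (2013). For a point $o$ of the tree, $v_o(w)$ denotes the part of (3) contributed by lineages below $o$. We often use Cauchy–Schwarz in the following form: if a flow $f$ is divided among at most $N$ lineages at age $t$, these contribute at least $f'\,dV(t)\,f/N$ to (3).

### Appendix S1. Proof of Lemma 1

Let $T$ be the root age. With $t$ denoting age along the lineage of a tip, the state at that tip is

$$e^{-AT}X_{\rm root}+\int_0^TAe^{-At}\theta(t)\,dt+\int_0^Te^{-At}\Sigma^{1/2}dB(t).$$

The first term is common to all tips. A change $\delta$ of the optimum at age $a$ on branch $b$ adds $P(I-e^{-Aa})\delta$ to every observation in $b$. The last term and the measurement errors give the stated $V$.

For regularity we use an argument from Turán's method for exponential sums. Fix $u$ and put $f(t)=\Sigma^{1/2}e^{-A't}P'u$, so that $u'V'(t)u=\|f(t)\|^2$. For $h>0$, the eigenvalues of $e^{-A'h}$ have modulus at most one. The Cayley–Hamilton theorem gives $f(t)=\sum_{j=1}^dc_jf(t-jh)$ with $|c_j|\le\binom dj$. Hence

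$$\|f(t)\|^2\le4^d\sum_{j=1}^d\|f(t-jh)\|^2.$$

Averaging over $h\in(0,a/d)$ gives $\|f(t)\|^2\le(d^24^d/a)\int_{t-a}^t\|f\|^2$, which is (2). If $A\Sigma+\Sigma A'\succeq0$, then $V''\preceq0$, and (2) holds with $\kappa=1$. ∎

### Appendix S2. A sign test for covariance increments

A *witness* is a pair $(U,W)$ of linear combinations of the $Y_i$, each with scalar weights summing to zero, such that $\operatorname{Cov}(U\pm W)$ are positive definite. It *measures* the matrix $Q=\operatorname{Cov}U-\operatorname{Cov}W$. A *family* is a collection of $q$ witnesses whose tips span edge-disjoint subtrees.

Attach an independent standard normal variable $g_i$ to each witness of a family, and put

$$\phi(u,r)=\frac1q\sum_{i=1}^q\mathbf 1\{|u'U_i|>|u'W_i+rg_i|\}-\frac12.$$

A matrix $G\succeq0$ *balances* the family at tolerance $\gamma$ if $|\phi(u,\sqrt{u'Gu})|\le\gamma$ for all $u\ne0$.

**Lemma 2.** *Suppose that there are at most $K$ shifts, $\gamma\le1/10$, $z>0$ and $q\ge C\{(m+z)/\gamma^2+K/\gamma\}$. For each family there is an event of probability at least $1-e^{-z}$, and on these events the following hold.*

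*(a) Let $0\preceq H\preceq B$. Suppose that $G$ balances one family with all $Q_i\succeq H$ and one with all $Q_i\preceq H$, and that $\operatorname{Cov}W_i\preceq B$ in both. Then $\pm(G-H)\preceq40\gamma B$.*

*(b) If $G\succeq0$ and $|u'(Q_i-G)u|\le\gamma\operatorname{Var}\{u'(U_i\pm W_i)\}$ for all $u$, all $i$ and both signs, then $G$ balances the family.*

*Proof.* First remove the shifts. The witnesses in a family are then independent and centred. The $i$th indicator is one exactly when the two Gaussian variables $u'U_i\pm(u'W_i+rg_i)$ have the same sign. This has probability $1/2+\pi^{-1}\arcsin\rho_i$, where their correlation is

$$\rho_i=\frac{u'Q_iu-r^2}{\sqrt{\operatorname{Var}\{u'(U_i+W_i)\}+r^2}\,\sqrt{\operatorname{Var}\{u'(U_i-W_i)\}+r^2}}.$$

As $(u,r)$ varies, these events are fixed Boolean combinations of four half-spaces in $\mathbb R^{2m+1}$, so they have VC dimension $O(m)$. Symmetrization, the VC entropy bound and the bounded differences inequality require only independence. They bound the uniform deviation of $\phi$ from its mean by $C\sqrt{(m+z)/q}$, with probability at least $1-e^{-z}$. Restoring the shifts changes at most $K$ witnesses. On this event, therefore,

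$$\sup_{u\ne0,\ r}\Big|\phi(u,r)-\frac1{\pi q}\sum_i\arcsin\rho_i\Big|\le\frac\gamma2.\qquad\text{eqn 7}$$

For (a), fix $u$ and write $r^2=u'Gu$, $h=u'Hu$ and $y=u'Bu$. The denominator of $\rho_i$ is at most $u'Q_iu+2y+r^2$. If $r^2<h$, every member of the first family has $\rho_i\ge(h-r^2)/(h+2y+r^2)$. If $r^2>h$, every member of the second has $-\rho_i\ge(r^2-h)/(h+2y+r^2)$. Since $|\arcsin\rho|\ge|\rho|$, balance and (7) give

$$|r^2-h|\le5\gamma(h+2y+r^2)\le5\gamma(4y+|r^2-h|).$$

Thus $|r^2-h|\le40\gamma y$.

For (b), the hypothesis gives $|\rho_i|\le\gamma$, so $\pi^{-1}|\arcsin\rho_i|\le\gamma/2$. Now apply (7). ∎

### Appendix S3. Finding the witnesses

**Levels.** Order the two daughters of each node by a fair coin, which orders the tips. The $n-1$ *gaps* between consecutive tips correspond to the nodes. The common ancestor of two tips is the oldest gap between them.

On a birth–death tree of stem age $T$, the gap ages are independent and identically distributed (Lambert & Stadler 2013). Their law has survival function $1/h(t)$ before conditioning on being less than $T$, where

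$$h(t)=1+\tau(e^{rt}-1)/r.\qquad\text{eqn 8}$$

Here $r$ is the net diversification rate and $\tau$ is the speciation rate times the sampling probability. The case $r=0$ is understood by continuity.

On any tree, draw $n-1$ independent standard logistic variables and assign them to the nodes in order of age. Call them *levels*, and let $x(s)=1/(1+e^s)$ be their survival function. On a birth–death tree the ranking of the gaps is uniform, so the gap levels are independent logistic variables. For the analysis, extend the correspondence between levels and ages continuously and increasingly, with tips at level $-\infty$. We then regard $V$ as a function of level.

**Parameters.** Let $J=\lfloor\log(n/D)\rfloor$. If $J<1$, cut all branches, of which there are fewer than $6D$. Otherwise, for $-J\le j<J$, set

$$N_j=ne^{-|j|}\ge D,\qquad\ell_j=6\log N_j,\qquad\gamma_j=c_1\varepsilon/\ell_j^4,$$

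$$\eta_j=\lceil\kappa\ell_j/(c_2\gamma_j)\rceil^{-1},\qquad q_j=\lceil C_1(m+K)\ell_j/\gamma_j^2\rceil.$$

The small constants $c_1,c_2$ are fixed in Appendix S4, and $C_1$ is large enough for Lemma 2 with $z=\ell_j$. By taking $C_0$ large in (5), we make $D$ and all the ratios $\eta_j^3N_j/q_j$ exceed any required absolute constant.

Divide each *window* $[j,j+1]$ into *blocks* of length $\eta=\eta_j$. In window $j$ we estimate

$$H_j(s)=\begin{cases}V(s),&j\le0,\\V(s)-V(j-1),&j\ge1.\end{cases}$$

For a block $[s_0,s_0+\eta]$, an *inner* witness has its top node in $[s_0-\eta,s_0]$. An *outer* witness has its top node in $[s_0+\eta,s_0+2\eta]$.

**Pairs, for $j\le0$.** Use two adjacent tips whose gap is the top node, followed by a gap of level above $j+2$. Put $U=(Y_i-Y_{i+1})/\sqrt2$ and $W=0$. Then $Q=V(\text{top})$.

**Quartets, for $j\ge1$.** Let $L=\lceil e^j\rceil$. Use four consecutive *cores* of $L$ tips, each followed by a *spacer* of $L$ gaps, subject to the following conditions.

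- All gaps inside the cores have level below $j-2$.
- The oldest gaps of spacers 1 and 3 have levels $s_1,s_3$ in $[j-1,j-1+\eta]$ for an inner witness, and in $[j-1-\eta,j-1]$ for an outer witness.
- The oldest gap of spacer 2 is the top node.
- Spacer 4 contains a gap of level above $j+2$.
- Each core satisfies, for all $s$,

$$\sum_{b\text{ alive at }s}\Big(\frac{|b\cap\text{core}|}{L}\Big)^2\le\frac{C}{Lx(s)}.\qquad\text{eqn 9}$$

With $\bar Y_1,\dots,\bar Y_4$ the core means, put

$$U=\frac{\bar Y_1+\bar Y_2-\bar Y_3-\bar Y_4}{\sqrt8},\qquad W=\frac{\bar Y_1-\bar Y_2+\bar Y_3-\bar Y_4}{\sqrt8}.$$

Below the nodes at $s_1$ and $s_3$, the flows of $U$ and $W$ agree up to sign. On the two paths from these nodes to the top, $W$ has no flow and $U$ has squared flow $1/2$. Hence

$$Q=V(\text{top})-\tfrac12\{V(s_1)+V(s_3)\}.$$

For both pairs and quartets, and every $s$ in the block, inner witnesses have $Q\preceq H_j(s)$ and outer witnesses have $Q\succeq H_j(s)$. Witnesses for the same block on disjoint runs of gaps are edge-disjoint, since a gap older than both tops separates them.

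**Lemma 3.** *On a birth–death tree, the following hold with probability at least $1-1/(2D)$.*

*(P1) At most $12D$ nodes have level outside $(-J,J)$. Some gap in the middle third has level above $J+1$.*

*(P2) For every window $j$, each lineage alive at level $j+1$ has at most $C\ell_jx(s)/x(j+1)$ descendant lineages at every level $s\le j+1$.*

*(P3) The first and last thirds of the tips each contain an inner and an outer family of size $q_j$ for every block of every window $j$.*

*Proof.* For (P1), the expected number of extreme nodes is at most $2eD$, and $nx(J+1)\ge cD$. Chernoff's bound gives failure probability at most $2e^{-cD}$.

For (P2), first let $j\ge0$ and $x=x(j+1)$. A lineage at level $j+1$ is a run of tips beginning at tip 1 or just after a gap above that level. The expected number of such runs is at most $2N_j$. Given a starting point, the following gaps are independent, and we extend the sequence beyond the last tip if necessary.

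Except with probability $e^{-\ell_j}$, the run ends within $\lceil\ell_j/x\rceil$ gaps. For each integer $i\ge0$, at most $12\ell_j2^i$ of these gaps have $x(\text{level})\le2^ix$, except with probability $e^{-\ell_j2^i}$. These bounds imply (P2) for the lineage. The failure probability for the window is at most $CN_je^{-\ell_j}$.

If $j<0$, a gap lies below level $j+1$ with probability at most $\min(1/2,e^{j+1})$. A run of $\lceil\ell_j\rceil$ such gaps occurs with probability at most $eN_j2^{1-\ell_j}\le CN_j^{-3}$. In its absence, (P2) holds.

For (P3), we first treat (9). Let $Z_y$ be the sum of the squared sizes of the runs into which a core is divided at the level where $x(s)=y$. Then

$$\mathbb EZ_y=\sum_{i,i'}(1-y)^{|i-i'|}\le2L/y.$$

Resampling one gap changes $Z_y$ with probability at most $2y$. The change is twice the product of two independent run lengths, each with second moment at most $2/y^2$. The Efron–Stein inequality gives $\operatorname{Var}Z_y\le16L/y^3$, so

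$$\Pr\{Z_y>(2+z)L/y\}\le16/(z^2Ly).$$

Sum over $y=2^i/L\le1$, $i\ge0$. Use monotonicity between these values, and $Z_y\le L^2$ for $y<1/L$. Thus (9) holds with $C=2(2+z)$, except with probability $32/z^2$.

All gaps of a core lie below level $j-2$ with probability bounded away from zero, uniformly in $j\ge1$. For a large fixed $z$, the same is therefore true jointly with (9). The maximum level in a spacer has density $Lx(s)(1-x(s))^L\ge c$ on $[j-2,j+3]$. By independence, a given run of $8L$ gaps carries the required quartet with probability at least $c\eta_j^3$. Each outer third contains at least $cN_j$ disjoint such runs.

For pairs, a run of two gaps succeeds with probability at least $c\eta_je^j$, and there are at least $cn$ disjoint runs. In either case the number of successes is binomial with mean at least $8q_j$. It falls below $q_j$ with probability at most $e^{-q_j}\le N_j^{-6}$. There are $4/\eta_j\le4N_j$ families per window. Summing all failure probabilities over $j$ proves the lemma. ∎

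### Appendix S4. Proof of Theorem 1

**The certificate.** Check (P1)–(P3), which do not involve the traits. If one fails, cut everything. Otherwise let $F_0$ contain both daughter branches of every node with level outside $(-J,J)$. The folds are the two sides of a middle gap given by (P1).

For each fold, use the families in the opposite outer third. For every block, seek a matrix $G$ balancing both its inner and its outer family at tolerance $\gamma_j$. If some block has none, cut all terminal branches of the fold.

If all blocks succeed, make no further cut. Subdivide branches at levels $1,\dots,J-1$. Each resulting segment that can carry flow has its endpoints at tips or at levels in $(-J,J)$. A segment in a window $j\ge1$ has covariance $H_j(\text{top})-H_j(\text{bottom})$. A segment below level 1 has covariance $V(\text{top})-V(\text{bottom})$, with the second term omitted at a tip. Every term is thus a value $H_j(s)$. Replace it by the matrix $G$ of a block of window $j$ containing $s$. Summing the resulting quadratic forms in the flows defines $\hat v$.

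The contrasts in $\mathcal H(F_0)$ and the witnesses use only branches below nodes of level less than $J+1$. The two sides of the middle gap share no such branch, so the certificate is cross-fitted.

Finding $G$ is a problem with $O(m^2)$ real variables and $O(q_j)$ polynomials of bounded degree. For fixed $m$, cylindrical algebraic decomposition solves it in polynomially many operations (Basu, Pollack & Roy 2006). The remaining steps are also polynomial.

**Validity.** Fix any tree and levels satisfying (P1)–(P3), and any tempo. All events of Lemma 2 hold with probability at least $1-\sum_j4N_j^{-5}\ge1-1/D$. We work on these events. Define

$$\Omega(s)=\int_{s'\le s}\frac{x(s)}{x(s')}\,dV(s'),$$

including the mass at the tips.

Let $s$ lie in window $j$. Then $H_j(s)\preceq C\Omega(s)$, because $x(s)/x(s')$ is bounded below on the range defining $H_j$. For a quartet, $W$ has no flow above level $s$. Hence (9) and $Lx(s)\ge c$ give $\operatorname{Cov}W\preceq C\Omega(s)$. By Lemma 2(a), the matrix found for a block containing $s$ satisfies

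$$\pm\{G-H_j(s)\}\preceq C\gamma_j\Omega(s).$$

Let $o$ be a segment endpoint at level $s$, and let $f$ be the flow of $w$ through that segment. By (P2), this flow is divided among at most $C\ell_jx(s')/x(s)$ lineages at level $s'\le s$. Cauchy–Schwarz gives $f'\Omega(s)f\le C\ell_jv_o(w)$. At most three segments meet at $o$, so $o$ contributes an error of at most $C\gamma_j\ell_jv_o(w)$.

By (P2) at $s=j$, a path from the root to a tip meets at most $C\ell_j$ endpoints in window $j$. Each part of the integral (3) is therefore counted at most $C\ell_j$ times for that window, and

$$|\hat v(w)-v(w)|\le C\sum_j\gamma_j\ell_j^2\,v(w)=Cc_1\varepsilon\sum_j\ell_j^{-2}\,v(w).$$

Since $\ell_j\ge6(1+J-|j|)$, the last sum is bounded independently of $n$. Taking $c_1$ small proves (a).

**Number of cuts.** Now let the tree be birth–death and the tempo $\kappa$-regular. By (P1), $|F_0|\le24D$. It remains to show that every block succeeds.

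Define the *true level* of an age as the logit of the distribution function of the gap ages. Solving (8), the age at true level $s$ is

$$t(s)=\frac1r\log\frac{h(T)+e^{rT+s}}{h(T)+e^s}.$$

Its derivative is proportional to $e^s/[\{h(T)+e^{rT+s}\}\{h(T)+e^s\}]$, so $|(\log t')'|\le1$. Hence $t'(s)\le e\{t(s)-t(s-1)\}$. For $V_*(s)=V(t(s))$, condition (2) gives

$$V_*'(s)\preceq e\kappa\{V_*(s)-V_*(s-1)\}.\qquad\text{eqn 10}$$

True and assigned levels are two logistic samples in the same order. Consider a grid point $s$ of spacing $\eta_j/2$ in $[j-5,j+3]$. The number of levels of one sample above $s+\eta_j/2$ and the number of the other above $s$ are binomial. Their variances are at most $CN_j$ and their means differ by at least $c\eta_jN_j$. By Bernstein's inequality, the first count is the smaller, except with probability $2e^{-c\eta_j^2N_j}$.

A union bound gives the following, with probability at least $1-1/(2D)$. For every $j$ and every $s\in[j-4,j+2]$, a node with either level above $s+\eta_j$ has its other level above $s$. In particular, the true levels of the nodes defining a witness are within $\eta_j$ of their assigned levels.

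Fix a block $[s_0,s_0+\eta]$ in window $j$. Take $G=V_*(s_0)-V_*(j-1)$ if $j\ge1$, and $G=V_*(s_0)$ otherwise. Put

$$Z=V_*(s_0-2\eta)-V_*(j-3),\qquad X=V_*(s_0+3\eta)-V_*(s_0-2\eta).$$

By (10), $V_*'\preceq e\kappa(Z+X)$ on $[j-2,s_0+3\eta]$. Thus $X\preceq5e\kappa\eta(Z+X)$, and so $X\preceq C\kappa\eta Z$. The increment of $V_*$ over $[j-1-2\eta,j-1+2\eta]$ is then also at most $C\kappa\eta Z$. Every witness for the block consequently has

$$\pm(Q-G)\preceq C\kappa\eta Z.$$

For a pair, $\operatorname{Cov}(U\pm W)\succeq Z$. For a quartet, $U+W=(\bar Y_1-\bar Y_4)/\sqrt2$ and $U-W=(\bar Y_2-\bar Y_3)/\sqrt2$. In each difference, the two cores occupy separate lineages between true levels $j-3$ and $s_0-2\eta$. Each occupies at most $C\ell_j$ lineages there, by (P2) at assigned level $j-4$. Hence $\operatorname{Cov}(U\pm W)\succeq cZ/\ell_j$.

Since $\kappa\eta\ell_j\le c_2\gamma_j$, Lemma 2(b) applies when $c_2$ is small. Every block succeeds, and the total failure probability is at most $2/D$. ∎

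### Appendix S5. Proof of Theorem 2

Fix $S\ne S^*$, and put $j=|S\triangle S^*|$ and $z=j(2m+18\log n)=j\lambda/8$. Both $R$ and $\hat R$ are sums over the folds. Consider one fold and condition on its cuts and its form $\hat v$, assuming that (4) holds there. By cross-fitting, this does not change the law of its contrasts.

Choose a $v$-orthonormal basis of the fold's part of $\mathcal H(F\cup(S\cap S^*))$. In this basis the data are $\mu+\zeta$, with $\zeta$ standard normal. Let $\mathcal L$ and $\mathcal L^*$ be the spaces of means generated by shifts on $S\setminus S^*$ and on $S^*\setminus S$. Then $\mu\in\mathcal L^*$. The inverse $\Gamma$ of the matrix of $\hat v$ satisfies $\|\Gamma-I\|\le2\varepsilon$.

Let $\Pi$ be the orthogonal projection on $\mathcal L+\mathcal L^*$, which has rank at most $mj$. Since $\Pr(\chi_d^2>2d+3t)\le e^{-t}$, we have

$$\|\Pi\zeta\|^2\le z,\qquad\|\Pi(\Gamma-I)\zeta\|^2\le4\varepsilon^2z,\qquad\text{eqn 11}$$

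except with probability $2n^{-6j}$. At most $(2n)^j$ configurations have a given $j$. So (4) and (11) hold for all $S$ and both folds with probability at least $1-p-1/n$.

On $\mathcal L+\mathcal L^*$ define $f(y)=\|y\|^2+2\zeta'y$ and $\hat f(y)=y'\Gamma y+2\zeta'\Gamma y$. The fold contributes

$$\min_{\mu+\mathcal L}f-\min_{\mathcal L^*}f$$

to $\Delta(S)$, and the same expression in $\hat f$ to $\hat\Delta(S)$. By (11), $f(y)\ge\max(-z,\|y\|^2/2-2z)$, and

$$|\hat f(y)-f(y)|\le2\varepsilon\|y\|^2+4\varepsilon\sqrt z\,\|y\|\le4\varepsilon\|y\|^2+2\varepsilon z\le8\varepsilon f(y)+18\varepsilon z.$$

Because $1\pm8\varepsilon>0$, the same inequality holds between the minima of $\hat f$ and $f$ over either set. Also $\min_{\mathcal L^*}f\le0$. Adding over the two minima and the two folds gives

$$|\hat\Delta(S)-\Delta(S)|\le8\varepsilon\Delta(S)+9\varepsilon\lambda j,\qquad\Delta(S)\ge\max\Big(-\frac{\lambda j}4,\ \frac{\nu(S)-\lambda j}2\Big).\qquad\text{eqn 12}$$

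This proves (a).

By (12), $\hat\Delta(S)\ge-(1/4+9/16)\lambda j\ge-\lambda j$. Taking $S=S^*\cup S'$ shows that $S^*\in\mathcal C$.

Now let $S\in\mathcal C$ with $|S|\le k$, and put $i=|S^*\setminus S|$, so that $j\le2i$. Then $\hat\Delta(S)\le\hat R(S)-\hat R(S\cup S^*)\le\lambda i$. The first part of (12) gives $\Delta(S)\le17\lambda i/4$. The second then gives $\nu(S)\le11\lambda i$. ∎

### Appendix S6. Proof of Theorem 3

Use the independent gap levels of Appendix S3, and let $\ell=C\log n$. With probability at least $1-1/n$:

- every tip has at most $\ell$ ancestral nodes;
- every lineage alive at level $s$ has at most $\ell/x(s)$ tips;
- every run of $L$ tips meets at most $\ell\{1+Lx(s)\}$ lineages at level $s$.

For the first property, the ancestors of a tip are the record gaps to its left and right. Their number is a sum of independent Bernoulli variables with mean $O(\log n)$. The other two follow from Chernoff's bound and a union over runs and dyadic values of $x(s)\ge1/(2n)$. Monotonicity covers the remaining values.

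Fix a contrast $w$. By least squares duality,

$$w(b)'I_b^{-1}w(b)=\min\{v(\tilde w):\tilde w(b)=w(b)\}.$$

At most $\ell$ branches have $|b|>n/2$, and for them we take $\tilde w=w$. For any other branch, let $o$ be its youngest ancestral node whose tip set $O$ has $|O|\ge2|b|$. Obtain $\tilde w$ by restricting $w$ to $O$ and subtracting $w(O)/|O\setminus b|$ at each tip of $O\setminus b$. This is a contrast with flows only below $o$, and $\tilde w(b)=w(b)$.

At level $s$, the squared flows of the uniform probability weights on $O\setminus b$ sum to at most $\min\{1,2\ell/(|O|x(s))\}$. There are at most $\ell\{1+|O|x(s)\}$ lineages below $o$. The product of these two bounds is at most $3\ell^2$. Cauchy–Schwarz therefore gives

$$v(\tilde w)\le2v_o(w)+6\ell^2v_o(w).$$

A branch assigned to $o$ contains more than half of the tips of one daughter of $o$. Such branches form two chains, so there are at most $2\ell$ of them. Also $\sum_ov_o(w)\le\ell v(w)$. Hence

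$$\sum_bw(b)'I_b^{-1}w(b)\le C\ell^4v(w).$$

Let $w_1,\dots,w_r$ be a $v$-orthonormal basis of the orthogonal complement of $\mathcal H(F)$ among contrasts. Then $r\le m|F|$ and $I_b-I_b^F=\sum_iw_i(b)w_i(b)'$. It follows that

$$\sum_b\operatorname{tr}\{I_b^{-1}(I_b-I_b^F)\}\le C\ell^4m|F|.$$

Every term is nonnegative, and a branch violating $I_b^F\succeq(1-\varepsilon)I_b$ contributes more than $\varepsilon$. ∎

### Appendix S7. Proofs of Theorems 4 and 5

**Theorem 4.** Scalar contrasts within the clades of the $j$ youngest nodes span a space of dimension $j$. If $|F|<j$, some nonzero member $\omega$ has no flow through $F$. Then $(\omega_iu)_i\in\mathcal H(F)$ for every $u\in\mathbb R^m$. Let $t_*$ be an age just above these $j$ nodes.

For (a), take $j=\lfloor K/3\rfloor$. Let $\tilde V=V/2$ below $t_*$ and $\tilde V=V$ from $t_*$ on. The branch covariances of the two tempos differ on at most $3j\le K$ branches. Under each tempo, put independent Gaussian shifts on these branches, with the covariances prescribed by the other tempo. The two resulting laws of $Y$ are identical.

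Under this law, (4) holds for both tempos with probability at least $3/4$. The variance of $(\omega_iu)_i$ differs between them by a factor of two, so this forces $|F|\ge j$. Averaging over the random shifts yields a fixed mean with the stated property.

For (b), take $j=\lfloor m/2\rfloor$ and a zero root value. For $u\in\{\pm m^{-1/2}\}^m$, let $V_u(t)=t(I-uu'/2)$ below $t_*$, and $V_u(t)=tI$ otherwise. This changes only the covariance between the two tips below each of the $j$ nodes. For a node of age $t$, the change is $tuu'/2$.

After whitening under $V$, the covariance under $V_u$ is $I+B\otimes uu'$. Here $B$ has rank at most $2j$. Its norm is at most $1/2$, since the Brownian covariance dominates the diagonal matrix of terminal branch lengths. For the uniform mixture over $u$, Gaussian integration bounds the chi-squared divergence from the law under $V$:

$$1+\chi^2=\mathbb E\det\{I-(u'\tilde u)^2B^2\}^{-1/2}\le\mathbb E\,e^{m(u'\tilde u)^2/6}\le\sqrt{3/2}.$$

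Here $\tilde u$ is an independent copy of $u$, and the last step uses that $\sqrt m\,u'\tilde u$ is subgaussian with parameter one. The total variation distance is thus below $1/4$.

The event that $|F|<j$ and (4) holds for $V$ is incompatible with (4) for every $V_u$. It has probability at most $1/8$ under the mixture, hence at most $3/8$ under $V$. So $\Pr(|F|<j)\le1/2$.

On a birth–death tree, the hypothesis of (b) fails only if two of the $j$ youngest gaps are adjacent. This has probability at most $j^2/(n-1)$. ∎

**Theorem 5(a).** Put $M=\lceil n^{1/4}\rceil$, $\gamma=\varepsilon/(80M)$ and $q=\lceil Cm\log n/\gamma^2\rceil$. Repeatedly cut a lowest branch with at least $M$ tips still attached below it. This gives a set $F_0$ of at most $n/M$ cuts, and components with fewer than $2M$ tips.

Call a node *active* if it is the most recent common ancestor of two tips in one component. Sort the active nodes by age into blocks of $8q$, with at most one incomplete block at the end. Assign the components to two folds at random. By Hoeffding's inequality, a given fold receives fewer than $2q$ nodes of a given full block with probability at most $e^{-q/(2M)}$. We can therefore fix an assignment for which this never happens.

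In each component, discard branches leading to no tip of that component and suppress inactive nodes. The nodes of one block then form disjoint binary subtrees. A subtree with $g$ nodes has $g+1$ outgoing lineages, which can be paired from the bottom up into at least $g/2$ edge-disjoint paths. Extend these paths down to tips. Each fold thus has a family of $q$ pair witnesses with top nodes in any given full block. All events of Lemma 2 hold with probability at least $1-1/n$.

For each fold and block, seek a matrix $G$ balancing the other fold's families in the preceding and following blocks. If none exists, or if one of those blocks is missing or incomplete, cut one daughter branch at each of the fold's nodes in the block. Otherwise Lemma 2(a), with $H=B=V(t)$, gives $\pm\{G-V(t)\}\preceq40\gamma V(t)$ at every node age $t$ in the block.

For a node $o$ of age $t_o$ with daughter branches $b_1,b_2$, summation by parts in (3) gives

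$$v(w)=-2\sum_ow(b_1)'V(t_o)w(b_2).$$

For $w\in\mathcal H(F)$, only accepted active nodes contribute. Define $\hat v$ by substituting $G$ for $V(t_o)$. This certificate is cross-fitted.

Let $n_1,n_2$ count the component's tips below $b_1,b_2$. Let $e_1,e_2$ be the contributions to (3) from these branches and their descendants within the component. Cauchy–Schwarz gives $w(b_i)'V(t_o)w(b_i)\le n_ie_i$. The error at $o$ is therefore at most

$$80\gamma\sqrt{n_1e_1n_2e_2}\le40\gamma(n_2e_1+n_1e_2).$$

Along the ancestors of any branch, the sizes of the sister groups within the component sum to less than $2M$. The total error is at most $80\gamma Mv(w)=\varepsilon v(w)$, which proves validity.

Let $t_-$ and $t_+$ be the extreme ages in three consecutive full blocks. If $V(t_+)\preceq(1+\gamma)V(t_-)$, Lemma 2(b) with $G=V(t_-)$ shows that the middle block succeeds. Otherwise $\log\det V$ increases by at least $\gamma/2$ across the three blocks. This can happen for at most $6\Lambda/\gamma$ middle blocks. Hence $|F|\le n/M+8q(3+6\Lambda/\gamma)$, as required. ∎

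**Theorem 5(b).** Take $N=M^2$ groups. Group $i$ consists of two stars with $M$ tips each, both of age $t_i=1+i/N$, joined at age $t_i+\zeta$. All groups join at age 3, and the root value is zero. We compute in the limit $\zeta\to0$. The conclusions we use are strict inequalities, so they persist for small $\zeta$, and after resolving ties and polytomies by still smaller perturbations.

Let $V(t)=t$ and $\delta=1/(2M)$. Let $V_i$ equal $t_i+\delta$ on $[t_i+\zeta/2,t_i+\delta]$, and equal $V$ elsewhere. The difference between the two star means in group $i$ has variance $2t_i/M$ under $V$, and $2t_i/M+2\delta$ under $V_i$. The ratio lies in $[5/4,3/2]$, and so exceeds $17/15$.

The groups are independent, and group $j$ has covariance $t_jI+(3-t_j)\mathbf{11}'$ under $V$. Apart from the ratio just computed, the eigenvalues of the covariance under $V_i$ relative to that under $V$ differ from one by at most $\delta$. They can differ from one only for the mean of group $i$, and within the at most $\delta N$ groups with $t_i<t_j\le t_i+\delta$. The squared deviations from one therefore sum to at most

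$$\tfrac14+\delta^2+2MN\delta^3\le\tfrac34.$$

Since $y-1-\log y\le(y-1)^2$ for $y\ge1/2$, the Kullback–Leibler divergence is at most $3/8$. By Pinsker's inequality, the total variation distance is less than $1/2$.

If no branch within group $i$ is cut, (4) cannot hold for both $V$ and $V_i$. Under $V$, the group is therefore uncut with probability at most $1/8+1/8+1/2=3/4$. Summing over the groups gives $\mathbb E|F|\ge N/4=(n/2)^{2/3}/4$. ∎
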